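# When Does Sufficient Canonical Correlation Analysis Generalize Better?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sufficient canonical correlation analysis (S-CCA) projects two views onto sufficient subspaces before running CCA, with the aim of raising the correlation on new data. We ask whether it does so at every sample size, and whether the gain survives when the subspaces are learned. We answer both questions for Gaussian views with one canonical pair. The expected test correlation of CCA strictly increases with the sample size and strictly decreases with each irrelevant variable, so known sufficient projections always help. A learned projection that is equivariant under changes of basis never helps, because CCA is the unique best equivariant rule. Yet CCA is not minimax: for each value of the canonical correlation, a projection that singles out one coordinate beats it for all covariance matrices. With two canonical pairs, equivariant optimality fails, and the second sample pair can generalize better than the first.**

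***Index Terms*—Canonical correlation analysis, equivariance, learning curves, minimaxity, overfitting, sufficient dimension reduction.**

## I. Introduction

Canonical correlation analysis (CCA) [1] looks for one linear feature in each of two views so that the features are as correlated as possible. Let the rows of $X\in\mathbb R^{N\times p}$ and $Y\in\mathbb R^{N\times q}$ be $N$ independent copies of a zero-mean pair $(\mathbf x,\mathbf y)$. The first pair of directions attains the training correlation

$$r=\max_{a,b}\frac{Xa\cdot Yb}{|Xa|\,|Yb|}.\tag{1}$$

What matters in use is the test correlation $T=\operatorname{corr}(a^T\mathbf x,b^T\mathbf y)$, computed for a fresh observation with $(a,b)$ held fixed. It can be far smaller than $r$.

To reduce this gap, Guo, Ding, Liu and Xue [2] proposed sufficient CCA (S-CCA). It runs CCA on $B_1^T\mathbf x\in\mathbb R^{d_1}$ and $B_2^T\mathbf y\in\mathbb R^{d_2}$, where

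$$E(\mathbf y|\mathbf x)=E(\mathbf y|B_1^T\mathbf x),\qquad E(B_1^T\mathbf x|\mathbf y)=E(B_1^T\mathbf x|B_2^T\mathbf y).\tag{2}$$

They motivate the method with a sketch of training and test curves before and after projection [2, Fig. 2], and support it with an error bound and experiments. However, comparing upper bounds does not compare the curves themselves. Moreover, their analysis treats $B_1,B_2$ as given, while their algorithm learns them. We therefore ask: *does sufficient projection raise the test correlation at every sample size, and can a projection learned from the same sample do so?*

Related work falls into three groups. The first is asymptotic. It covers fixed dimensions [3] and dimensions proportional to $N$, where the limits of the sample correlations [4] and directions [5], [6] are known. Optimal test correlation in the proportional limit is studied in [7], for one Gaussian canonical pair with identity marginal covariances.

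The second group gives minimax rates and sample complexities [8], [9]. These results hold up to constant or logarithmic factors, so they cannot detect the effect of one sample or one variable.

The third group is exact. The test correlation for $q=1$, which is linear regression, is classical [10], as is decision-theoretic estimation of the canonical correlations themselves [11]. For a single view with an isotropic signal subspace, the risks of the sample eigenvectors are ordered in [12]. Closest in spirit, Sellke and Yin [13] proved that the Kullback–Leibler learning curve of the Gaussian maximum likelihood estimator is monotone, addressing a question in [14]. We know of no exact optimality or monotonicity theorem for the test correlation when $p,q\ge2$.

In this paper we prove both for Gaussian views with one canonical pair, and we show that the optimality depends on equivariance and on the number of pairs. The main tool is a rearrangement inequality on a product of two spheres. Two general ideas are borrowed. One is that an optimal rule has a monotone learning curve, as is familiar for Bayes rules [14]. The other is Stein's discovery that a preferred coordinate system can improve on the best fully equivariant covariance estimator [15].

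Section II sets up the problem and Section III proves the theorems. Section IV computes an example with two canonical pairs. Section V concludes.

## II. Known and learned sufficient projections

Throughout, $(\mathbf x,\mathbf y)$ is a nondegenerate Gaussian vector and $N\ge\max(p,q)$. The *single-factor model* is

$$\operatorname{Cov}(\mathbf x,\mathbf y)=\rho\,\Sigma_xuv^T\Sigma_y,\qquad u^T\Sigma_xu=v^T\Sigma_yv=1,\qquad 0<\rho<1,\tag{3}$$

where the marginal covariances $\Sigma_x,\Sigma_y$ are arbitrary. In this model

$$T=\rho c_1c_2,\qquad c_1=\operatorname{corr}(a^T\mathbf x,u^T\mathbf x),\qquad c_2=\operatorname{corr}(b^T\mathbf y,v^T\mathbf y).$$

We have $E(\mathbf y|\mathbf x)=\rho\Sigma_yvu^T\mathbf x$, and symmetrically for $E(\mathbf x|\mathbf y)$. Hence (2) holds exactly when $u\in\operatorname{span}B_1$ and $v\in\operatorname{span}B_2$. The projected views then satisfy (3) with the same $\rho$ in dimensions $(d_1,d_2)$.

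A *rule* computes nonzero directions $(a,b)$ from the data, possibly with independent randomization. We scale them so that $\xi=Xa$ and $\eta=Yb$ are unit vectors in the column spaces $\mathcal X$ of $X$ and $\mathcal Y$ of $Y$.

A rule is *equivariant* if the law of $(\xi,\eta)$ given the data depends only on $(\mathcal X,\mathcal Y)$. Equivalently, changing the basis within either view does not change the fitted features. CCA maximizes $\xi\cdot\eta$ and is equivariant. We break its ties, including the common sign, uniformly at random.

Call $h_1,h_2:[-1,1]\to\mathbb R$ a *matched pair* if they are both odd or both even, and are nonnegative and nondecreasing on $[0,1]$. We score a rule by

$$E\,[h_1(c_1)h_2(c_2)].\tag{4}$$

These scores include $ET$, every moment $ET^k$, and the probabilities $P(|c_1|>s_1,\,|c_2|>s_2)$.

## III. Theoretical analysis

We first treat the training curve. We then prove that CCA is the best equivariant rule and derive the behavior of the test curve. Finally, we drop equivariance.

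Write $z=\operatorname{artanh}$ for Fisher's transformation. The first result uses the familiar leave-one-out argument (compare [13]) and does not need (3).

**Theorem 1.** *For any Gaussian law with largest canonical correlation $\rho$, and any $N\ge p+q$, the training correlations satisfy $Ez(r_N)\ge Ez(r_{N+1})\ge z(\rho)$.*

*Proof.* We have $z(r)=\max_{a,b}\log(|Xa+Yb|/|Xa-Yb|)$. Take $N+1$ rows, condition on the Gram matrix of $[X\ Y]$, and fix a maximizer. The data remain invariant under left rotations. Deleting the last row therefore multiplies each squared norm by a $\mathrm{Beta}(N/2,1/2)$ variable, which leaves the expected logarithmic ratio unchanged. Maximizing again gives the first inequality. For the second, insert the population directions with unit variances. □

The test curve needs three lemmas. The first converts an angle in the sample into a population correlation.

**Lemma 1.** *Let $X$ have independent $\mathcal N(0,1)$ entries and first column $\ell U$, where $|U|=1$ and $\ell>0$. Condition on $(\ell,U,\mathcal X)$. Fix a unit $\xi\in\mathcal X$, put $t=\xi\cdot U$, and let $Xa=\xi$. Then, jointly in distribution,*

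$$\frac{a_1}{|a|}=C_t:=\frac{t\chi+g\sqrt{1-t^2}}{\Delta_t},\qquad \frac1{|a|}=\frac{\ell\chi}{\Delta_t},\tag{5}$$

*where $\Delta_t^2=(t\chi+g\sqrt{1-t^2})^2+\ell^2(1-t^2)$, and $g\sim\mathcal N(0,1)$ and $\chi\sim\chi_{N-p+1}$ are independent.*

*If $h$ is odd or even, and nonnegative and nondecreasing on $[0,1]$, then $\psi(t)=Eh(C_t)$ has the same properties. Lowering the degrees of freedom of $\chi$ does not increase $\psi$ on $[0,1]$. For $h(c)=c$, $\psi$ is positive on $(0,1]$ and this decrease is strict on $(0,1)$.*

*Proof.* Formula (5) is immediate if $|t|=1$. Otherwise write $a=(a_1,a')$, and write the last $p-1$ columns of $X$ as $U\zeta^T+Z$. Here $\zeta$ is a standard Gaussian vector, and $Z$ is an independent standard Gaussian matrix with columns in $U^\perp$. The equation $Xa=\xi$ becomes

$$Za'=\xi-tU,\qquad \ell a_1+\zeta\cdot a'=t.$$

The span of $Z$ is independent of $Z^TZ$. Given the span, $Z$ is invariant under rotations of that span. Thus $|a'|^2$ has the law of $(1-t^2)\,o^T(Z^TZ)^{-1}o$ for an independent uniform unit vector $o$. By the inverse Wishart identity [16, Ch. 3], this is the law of $(1-t^2)/\chi^2$. The variable $\zeta\cdot a'/|a'|$ is an independent standard Gaussian, so (5) follows.

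Parity holds because $C_{-t}$ has the law of $-C_t$. For $0\le t<1$, put $\tau=t/\sqrt{1-t^2}$. Then $h(C_t)=K(\tau\chi+g)$, where $K(w)=h(w/\sqrt{w^2+\ell^2})$.

Almost everywhere, $K$ is a nonnegative mixture of the functions $1_{w>\theta}\pm1_{w<-\theta}$ with $\theta\ge0$, the sign being given by the parity. At $w=\mu+g$ these have expectation $\Phi(\mu-\theta)\pm\Phi(-\mu-\theta)$, where $\Phi$ is the normal distribution function. This is nonnegative and nondecreasing for $\mu\ge0$. The assertions follow, since $\psi(1)=h(1)$ and $\chi$ increases stochastically with its degrees of freedom. For $h(c)=c$, $K$ is strictly increasing, which gives the strict assertions. □

Below, $dU$ and $dV$ denote surface measure on unit spheres, or counting measure in dimension one.

**Lemma 2.** *Let $\Lambda$ be a symmetric matrix with unit top eigenvector $\beta_*$, and let $\omega\ge0$ be nondecreasing. For every unit $\beta$ and every $\theta\ge0$,*

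$$\int_{|\beta\cdot V|>\theta}\omega(V^T\Lambda V)\,dV\le\int_{|\beta_*\cdot V|>\theta}\omega(V^T\Lambda V)\,dV.$$

*Proof.* By approximation, it suffices to compare the values of $J(\beta)=\int\phi(\beta\cdot V)\,\omega(V^T\Lambda V)\,dV$, where $\phi$ is smooth, even and nondecreasing on $[0,1]$. By symmetry and continuity, assume $\beta\cdot\beta_*>0$.

Diagonalize the compression of $\Lambda$ to $\beta^\perp$, with orthonormal eigenvectors $f_j$ and eigenvalues $\mu_j\le\lambda_{\max}(\Lambda)$. Choose signs so that $f_j\cdot\beta_*\ge0$. The eigenvector equation for $\beta_*$ gives

$$b_j:=f_j^T\Lambda\beta=\frac{(\lambda_{\max}-\mu_j)\,f_j\cdot\beta_*}{\beta\cdot\beta_*}\ge0.$$

For $V=s\beta+\sum_jV_jf_j$ we have

$$V^T\Lambda V=s^2\beta^T\Lambda\beta+\sum_j\mu_jV_j^2+2s\sum_jb_jV_j.$$

Since $s\phi'(s)\ge0$, pairing $V_j$ with $-V_j$ gives $\int\phi'(s)V_j\,\omega(V^T\Lambda V)\,dV\ge0$ for each $j$. The derivative of $J$ along the great circle toward $\beta_*$ is a nonnegative combination of these integrals. The argument applies at every point of that arc, so $J(\beta)\le J(\beta_*)$. □

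**Lemma 3.** *Let $R\ne0$ be a $p\times q$ matrix with largest singular value $\lambda=\alpha_*^TR\beta_*$, where $\alpha_*,\beta_*$ are unit vectors. For a matched pair $\psi_1,\psi_2$ and unit vectors $\alpha,\beta$, put*

$$I(\alpha,\beta)=\iint\psi_1(\alpha\cdot U)\,\psi_2(\beta\cdot V)\,e^{U^TRV}\,dU\,dV.$$

*Then $I(\alpha,\beta)\le I(\alpha_*,\beta_*)$. If both functions are odd and positive on $(0,1]$, equality requires $\alpha^TR\beta=\lambda$.*

*Proof.* By rotation invariance, $\int\psi_1(\alpha\cdot U)e^{U\cdot w}dU=f(\alpha\cdot w,|w|^2)$, where $f(\cdot,n)$ has the parity of $\psi_1$. We claim that

$$f(c,n)=f(0,n)+\int_0^ck(s,n)\,ds\qquad(0\le c\le\sqrt n),\tag{6}$$

with $f(0,n)$ and $k(s,n)$ nonnegative and nondecreasing in $n$.

For $p=1$, take $f=2\psi_1(1)\sinh c$ or $f=2\psi_1(1)\cosh c$. For $p\ge2$ and smooth $\psi_1$, move $\alpha$ in a direction $e\perp\alpha$. By the divergence theorem, the derivative of the integral is

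$$\int\psi_1'(\alpha\cdot U)(e\cdot U)e^{U\cdot w}dU=(e\cdot w)\int_{|x|\le1}\psi_1'(\alpha\cdot x)e^{x\cdot w}dx.$$

Hence (6) holds with

$$k(c,n)=\int_{-1}^1e^{cs}\left[\int_{x\in\mathbb R^{p-1},\ |x|^2\le1-s^2}\cosh\!\big(x_1\sqrt{n-c^2}\big)\,dx\right]d\psi_1(s).$$

The bracket is continuous in $s$ and vanishes at $s=\pm1$, so the formula extends to nonsmooth $\psi_1$ by approximation. The bracket is also even in $s$ and nondecreasing in $n$.

If $\psi_1$ is odd, then $d\psi_1\ge0$ and $f(0,n)=0$. If it is even, pairing $s$ with $-s$ gives an integral over $(0,1)$ with the factor $2\sinh(cs)\ge0$, and $f(0,n)=\int\psi_1(U_1)\cosh(\sqrt n\,U_2)\,dU$. This proves the claim.

Set $k(s,n)=0$ for $n<s^2$, which preserves monotonicity in $n$. Put $\gamma=R^T\alpha$ and $n=|RV|^2$. Taking absolute values gives

$$I(\alpha,\beta)\le\int\psi_2(|\beta\cdot V|)\left[f(0,n)+\int_0^\infty1_{|\gamma\cdot V|>s}\,k(s,n)\,ds\right]dV.\tag{7}$$

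Fix $s$ and let $d\nu=k(s,n)\,dV$. We apply Lemma 2 with $\Lambda=R^TR$ to each of two sets separately. As in the Hardy–Littlewood rearrangement inequality, the resulting sets are nested. Thus

$$\begin{aligned}\nu\big(|\beta\cdot V|>\theta,\ |\gamma\cdot V|>s\big)&\le\min\big\{\nu(|\beta_*\cdot V|>\theta),\ \nu(|\gamma||\beta_*\cdot V|>s)\big\}\\&=\nu\big(|\beta_*\cdot V|>\theta,\ |\gamma||\beta_*\cdot V|>s\big).\end{aligned}$$

Write $\psi_2(|\cdot|)$ as a mixture of the indicators $1_{|\cdot|>\theta}$, and apply Lemma 2 also to the term $f(0,n)$. We obtain

$$I(\alpha,\beta)\le\int\psi_2(|\beta_*\cdot V|)\,f\big(|\gamma||\beta_*\cdot V|,n\big)\,dV\le I(\alpha_*,\beta_*).\tag{8}$$

The last step uses $|\gamma|\le\lambda$, the identity $R^T\alpha_*=\lambda\beta_*$, and the common parity.

If both functions are odd and positive on $(0,1]$, then $k(s,n)>0$ for $n\ge s^2$. Equality in the last step of (8) then forces $|\gamma|=\lambda$. Equality in (7) forces $\beta\cdot V$ and $\gamma\cdot V$ to have the same sign almost everywhere. Hence $\beta=\gamma/\lambda$ and $\alpha^TR\beta=\lambda$. □

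**Theorem 2.** *Under (3), CCA maximizes every score (4) among equivariant rules. An equivariant rule attains the same $ET$ as CCA only if it solves (1) almost surely.*

*Proof.* By equivariance, assume $\Sigma_x=I$, $\Sigma_y=I$, and that $u,v$ are the first basis vectors. Write the first columns of $X$ and $Y$ as $\ell U$ and $\ell'V$. Let $P_0$ be the law under which all entries are independent standard Gaussians. The likelihood ratio with respect to $P_0$ is a function of $(\ell,\ell')$ times

$$e^{\kappa U\cdot V},\qquad\kappa=\frac{\rho\ell\ell'}{1-\rho^2}.\tag{9}$$

For an equivariant rule, condition on $\mathcal F=(\mathcal X,\mathcal Y,\ell,\ell',\xi,\eta)$. Under $P_0$, $U$ and $V$ are then independent and uniform on the unit spheres of $\mathcal X$ and $\mathcal Y$. Under (3), their joint density is therefore proportional to (9).

Conditioning further on $(U,V)$ fixes the likelihood ratio. So $c_1,c_2$ become independent, with the laws given by Lemma 1. Consequently

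$$E[h_1(c_1)h_2(c_2)\mid\mathcal F]=\frac{\iint\psi_1(\xi\cdot U)\,\psi_2(\eta\cdot V)\,e^{\kappa U\cdot V}dU\,dV}{\iint e^{\kappa U\cdot V}dU\,dV},\tag{10}$$

where $\psi_1,\psi_2$ form a matched pair that does not depend on the rule.

Apply Lemma 3 to the bilinear form $\kappa U\cdot V$ on $\mathcal X\times\mathcal Y$, which is almost surely nonzero. Its top singular pairs are exactly the solutions of (1). Both assertions follow. □

**Corollary 1.** *Under (3), suppose that learned projections $\hat B_1,\hat B_2$ are equivariant, in the sense that the joint law of $\operatorname{span}(X\hat B_1)$ and $\operatorname{span}(Y\hat B_2)$ given the data depends only on $(\mathcal X,\mathcal Y)$. Then CCA after these projections has strictly smaller expected test correlation than plain CCA, unless it almost surely returns a solution of (1).*

This covers every orthogonally equivariant method applied after whitening both views. An example is the Gaussian-kernel estimator [17] used in [2], when it is run on whitened data.

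We turn to known projections. Let $S(N,p,q)$ denote the score (4) of CCA at a fixed $\rho$.

**Theorem 3.** *Under (3), $S(N,p,q)$ is nondecreasing in $N$ and nonincreasing in $p$ and $q$ on the range $N\ge\max(p,q)$. For the score $ET$, all three monotonicities are strict.*

*Proof.* With $N+1$ samples, running CCA on the first $N$ is an equivariant rule. Its correlation on all $N+1$ samples is negative with positive probability, so it does not always solve (1). Theorem 2 gives the assertions about $N$.

For $p$, use the coordinates of the preceding proof and append an independent standard Gaussian column $\zeta$ to $X$. Let $(\xi^+,\eta)$ be the CCA features for the enlarged data. Lemma 1 gives

$$S(N,p+1,q)=E[\psi_1^+(\xi^+\cdot U)\,\psi_2(\eta\cdot V)],$$

where $\psi_1^+$ uses one degree of freedom fewer than $\psi_1$. Write the projection of $\xi^+$ onto $\mathcal X$ as $\vartheta\alpha$, with $|\alpha|=1$ and $0\le\vartheta\le1$. Then $\xi^+\cdot U=\vartheta\,\alpha\cdot U$.

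Now condition on $(\mathcal X,\mathcal Y,\ell,\ell',\zeta,\xi^+,\eta)$. The density of $(U,V)$ is still proportional to (9), because $\zeta$ is independent of $(X,Y)$ and the features are generated from $(\mathcal X,\mathcal Y,\zeta)$. Apply Lemma 3 with $\tilde\psi(t)=\psi_1^+(\vartheta t)$ in place of $\psi_1$. After reflecting $U$ in $\alpha_*^\perp$, the resulting upper bound on the unnormalized integral becomes

$$\iint\tilde\psi(|\alpha_*\cdot U|)\,\psi_2(|\beta_*\cdot V|)\,\sinh\big(\lambda|\alpha_*\cdot U||\beta_*\cdot V|\big)\,e^{U^T(R-\lambda\alpha_*\beta_*^T)V}dU\,dV,$$

with $\cosh$ in place of $\sinh$ in the even case. Lemma 1 gives $\tilde\psi\le\psi_1$ on $[0,1]$. Replacing $\tilde\psi$ by $\psi_1$ yields the numerator of (10) for CCA on $(X,Y)$. Hence $S(N,p+1,q)\le S(N,p,q)$.

For the score $ET$ and $p\ge2$, we have $\tilde\psi<\psi_1$ on $(0,1)$, so the inequality is strict. For $p=1$, the vector $U$ has a density on the unit circle of the enlarged column space, given that space and $\xi^+$. Thus $\vartheta<1$ almost surely, and $\tilde\psi(1)<\psi_1(1)$. The argument for $q$ is symmetric. □

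**Corollary 2.** *Under (3), let fixed $B_1,B_2$ satisfy (2), with $(d_1,d_2)\ne(p,q)$. Then $ET_{\text{S-CCA}}>ET_{\text{CCA}}$ for every $N\ge\max(p,q)$. For $N\ge p+q$,*

$$Ez(r_{\text{CCA}})\ge Ez(r_{\text{S-CCA}})\ge z(\rho)\ge Ez(T_{\text{S-CCA}})\ge Ez(T_{\text{CCA}}),$$

*and none of the four expectations moves away from $z(\rho)$ as $N$ increases.*

Indeed, projection restricts the maximum in (1), and $z(T)$ is a uniformly convergent positive combination of odd powers of $T$. The rest follows from Theorems 1 and 3.

One might expect Theorem 2 to make CCA minimax, so that any gain at one covariance matrix is paid for at another. The next theorem shows that this is false.

**Theorem 4.** *Let $p,q\ge2$, $N\ge p+q$ and $0<\rho<1$. There are a number $\epsilon_0>0$ and a rule, using only $\mathcal X$, $\mathcal Y$ and the direction of the first column of $X$, such that*

$$ET\ge ET_{\text{CCA}}+\epsilon_0$$

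*for every law (3) with this $\rho$. The rule is a learned projection onto two lines, followed by CCA.*

*Proof.* We perturb both features and balance the two perturbations so that the gain is positive for every $u$.

*Step 1: The rule.* Choose coordinates in each view so that the joint precision matrix has identity diagonal blocks and off-diagonal block $-\rho uv^T$, with $u,v$ now unit vectors. Rotate so that the first observed variable is a positive multiple of the first coordinate of $\mathbf x$. The unknown $u$ then ranges over the whole sphere. Writing $\hat a=a/|a|$ and $\hat b=b/|b|$, we have

$$ET=\rho(1-\rho^2)^{N/2}\,E_0\big[h(\hat a\cdot u)\,h(\hat b\cdot v)\,e^{\rho Xu\cdot Yv}\big],\qquad h(c)=\frac c{\sqrt{1-\rho^2+\rho^2c^2}},\tag{11}$$

where $E_0$ refers to independent standard Gaussian entries.

Let $\ell U$ be the first column of $X$, so that $U$ is now observed. Let $(\xi,\eta)$ and $(\xi',\eta')$ be the first two sample canonical pairs, with correlations $r$ and $r'$, and put $t=\xi\cdot U$.

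For $\delta>0$, the event $A=\{r\le\delta,\ r\le2r'\}$ has positive probability, because $N\ge p+q$ [16, Ch. 11]. Outside $A$, use CCA. On $A$, use the unit vectors

$$\xi_\varepsilon\propto\xi+\varepsilon\phi_1(t)(U-t\xi),\qquad \eta_\varepsilon\propto\eta+\varepsilon(p-1)\frac r{r'}\phi_2(t)(\xi'\cdot U)\,\eta',$$

where the bounded functions $\phi_1,\phi_2$ will be chosen below. For small $\varepsilon$ we have $\xi_\varepsilon\cdot\eta_\varepsilon>0$, so this pair is the CCA solution on its two lines.

*Step 2: The derivative at $\varepsilon=0$.* Expand the exponential in (11) as $1+\rho Xu\cdot Yv$ plus a remainder. Given $X$, $\mathcal Y$ and the features, $Y$ is invariant under right rotations. We may therefore average over $v$, which gives the conditional identities

$$E_0\,h(\hat b\cdot v)=0,\qquad E_0[h(\hat b\cdot v)\,Yv]=k_0\,\eta_\varepsilon,$$

with a constant $k_0>0$.

Under $P_0$, the sample correlations are independent of $X$. Given these and $X$, the pair $(\xi,\xi')$ is, up to irrelevant signs, a uniform orthonormal pair in $\mathcal X$. Averaging over $\xi'$ turns $(p-1)(\xi'\cdot U)\xi'$ into $U-t\xi$. Also, $\eta$ and $\eta'$ project onto $\mathcal X$ as $r\xi$ and $r'\xi'$. Hence the derivative of the expectation in (11) is

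$$\rho k_0\,E_0[r1_A]\,\big(G_1(u)+G_2(u)+O(\delta)\big),\tag{12}$$

where

$$G_1(u)=\frac d{d\varepsilon}\Big|_{0}E_0[h(\hat a_\varepsilon\cdot u)\,Xu\cdot\xi],\qquad G_2(u)=E_0[h(\hat a\cdot u)\,\phi_2(t)\,Xu\cdot(U-t\xi)].$$

In these two formulas, $\xi$ is uniform in $\mathcal X$ given $X$, $Xa_\varepsilon=\xi_\varepsilon$, and there is no restriction to $A$.

To justify the error term, note that on $A$ the remainder is at most $r^2\|X\|^2\|Y\|^2e^{\delta\|X\|\|Y\|}$. The $\varepsilon$-derivatives of $\hat a$ and $\hat b$ are bounded by constants times the condition numbers of $X$ and $Y$. The singular values of $X,Y$ are independent of $(\mathcal X,\mathcal Y)$, and their reciprocals are square integrable because $N\ge\max(p,q)+2$. So for small $\delta$ the remainder contributes $O(E_0[r^21_A])$, uniformly in $u$. The same bounds justify differentiation and show that the derivative is continuous in $(\varepsilon,u)$.

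Both $G_1$ and $G_2$ lie in the space $\mathcal C$ of continuous functions on the sphere that depend only on $u_1^2$.

*Step 3: $G_1$ can have positive mean.* Let $m(t)=E[\ell\chi/\Delta_t]$, with the notation of (5) and $\ell\sim\chi_N$. Differentiation under the expectation shows that $m$ is $C^1$ on $(-1,1)$. It is not constant, since Fatou's lemma gives

$$m(0)<E\chi_{N-p+1}<E\chi_N\le\liminf_{t\to1}m(t).$$

The average of $h(\hat a\cdot u)u$ over $u$ is a positive multiple of $\hat a$. By Lemma 1, the mean $\bar G$ of $G_1$ over the sphere is therefore a positive multiple of

$$\frac d{d\varepsilon}\Big|_0E_0[(\xi_\varepsilon\cdot\xi)\,m(\xi_\varepsilon\cdot U)]=E_0[m'(t)\phi_1(t)(1-t^2)].$$

Taking $\phi_1=m'1_{|t|\le t_0}$, with $t_0<1$ close to one, makes $\bar G>0$.

*Step 4: $G_2$ can approximate any mean-zero element of $\mathcal C$.* Let $\pi$ be a finite signed measure on the sphere, with the symmetries of $\mathcal C$, that annihilates $G_2$ for every $\phi_2$. By the Hahn–Banach theorem, it suffices to show that $\pi$ is a multiple of the uniform measure.

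Put $H(c)=\rho^{-2}\sqrt{1-\rho^2+\rho^2c^2}$, so that $H'=h$. By symmetry, $\int H(\hat a\cdot u)\,d\pi(u)=Q(\hat a_1)$ for some function $Q$, and $Q'(c)\sqrt{1-c^2}$ is bounded. The vector $X^T(U-t\xi)$ is orthogonal to $\hat a$ and has first coordinate $\ell(1-t^2)$. Therefore

$$0=\int G_2\,d\pi=E_0[\phi_2(t)(1-t^2)\,\ell\,Q'(\hat a_1)].$$

It follows that $E[\ell Q'(C_t)]=0$ for almost every $t$. Change variables from $g$ to $c=C_t$, and put $s=\ell/\sqrt{1-c^2}$ and $s'=\chi/\sqrt{1-t^2}$. The identity becomes

$$\int_{-1}^1Q'(c)(1-c^2)^{\frac{N-1}2}\int_0^\infty\!\!\int_0^\infty s^{N+1}s'^{\,N-p}\,e^{-(s^2+s'^2)/2+ctss'}\,ds\,ds'\,dc=0.$$

The inner double integral is a power series in $ct$ with positive coefficients, convergent for $|ct|<1$. All moments of $Q'(c)(1-c^2)^{(N-1)/2}$ must vanish, so $Q$ is constant.

By the Funk–Hecke formula [18], convolution with $H$ multiplies the spherical harmonics of degree $2j$ by a scalar. After the substitution $w=c^2$, Rodrigues' formula for Jacobi polynomials shows that this scalar is a nonzero multiple of

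$$\int_0^1w^{j-1/2}(1-w)^{j+(p-3)/2}\,\frac{d^j}{dw^j}H(\sqrt w)\,dw.$$

The derivative never vanishes, so the integral is nonzero. Thus $\pi$ has no harmonic component of positive even degree. It has no odd component by symmetry, so it is a multiple of the uniform measure.

*Step 5: Conclusion.* By Step 4, choose $\phi_2$ so that $G_2$ is uniformly within $\bar G/2$ of $\bar G-G_1$. Then choose $\delta$ so that (12) is positive for every $u$. By compactness, one small $\varepsilon>0$ gives a uniform gain over $\varepsilon=0$, which is CCA. □

## IV. An exact synthetic example

We now show, by exact calculation, that Theorem 2 does not extend to two factors. Let $p=q=2$ and

$$\mathbf y=\rho\mathbf x+\sigma\mathbf z,\qquad\sigma^2=1-\rho^2,$$

where $\mathbf x,\mathbf z$ are independent standard Gaussian vectors. Both canonical correlations equal $\rho$. Let $T_1,T_2$ be the test correlations of the first and second sample canonical pairs.

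**Proposition 1.** *For every $N\ge4$,*

$$\lim_{\rho\to1}\frac{ET_2-ET_1}{1-\rho^2}=L_N:=\frac{\sqrt\pi}4\,\frac{\Gamma(\frac{N-1}2)\,\Gamma(\frac{N-3}2)\,\Gamma(N-\frac32)}{\Gamma(\frac N2)\,\Gamma(\frac N2-1)\,\Gamma(N-1)}>0.$$

*Proof.* Write $Y=\rho X+\sigma Z$, $W=X^TX$, $X^\dagger=W^{-1}X^T$ and $M=Z^T(I-XX^\dagger)Z$. The matrices $W,M$ are independent Wishart matrices with $N$ and $N-2$ degrees of freedom. Diagonalize them simultaneously:

$$W=\sum_{i=1}^2w_if_if_i^T,\qquad M=\sum_{i=1}^2m_if_if_i^T,\qquad|f_i|=1,\qquad D:=w_1m_2-w_2m_1>0.$$

The unit sample directions $b_1,b_2$ minimize and maximize $b^TMb/b^TY^TYb$. As $\sigma\to0$, they become orthogonal to $f_2$ and $f_1$, respectively.

We may take $a_i=\rho b_i+\sigma X^\dagger Zb_i$, and $T_i=\rho\cos\angle(a_i,b_i)$. The quantity $(1-\cos\angle(a_i,b_i))/\sigma^2$ is at most $2\|X^\dagger Z\|^2/\rho^2$, which is integrable for $N\ge4$. Given $(X,M)$, the vector $X^\dagger Zb$ has law $\mathcal N(0,W^{-1})$ for each unit $b$. Since $f_i^TW^{-1}f_i=1/w_i$, dominated convergence shows that the required limit is $\frac12E[1/w_2-1/w_1]$.

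Let $\theta_i\in[0,\pi)$ be the angle of $f_i$, and put $s=|\sin(\theta_1-\theta_2)|$. The parametrization has Jacobian $s^4D$. Indeed, passing to the basis $f_1,f_2$ contributes $s^3$ for each matrix, and the two off-diagonal entries contribute $D/s^2$. Also $\det W=w_1w_2s^2$ and $\operatorname{tr}W=w_1+w_2$, and likewise for $M$.

Insert these into the Wishart densities [16, Ch. 3] and integrate $s^{2N-4}$ over the angles. The law of $(w_1,w_2,m_1,m_2)$ then has density $L_N\max(D,0)$ relative to independent variables $w_i\sim\chi^2_{N-1}$ and $m_i\sim\chi^2_{N-3}$. Write $E_*$ for expectation under this product law. Exchanging the indices changes the sign of $D$, so

$$\tfrac12E\Big[\frac1{w_2}-\frac1{w_1}\Big]=\frac{L_N}2E_*\Big[\frac D{w_2}\Big]=\frac{L_N}2(N-3)\Big(\frac{N-1}{N-3}-1\Big)=L_N.\qquad\square$$

Thus, for $\rho$ near one, an equivariant projection that discards the first sample pair beats CCA. By continuity, the same holds when the two population correlations are distinct but sufficiently close.

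## V. Conclusions

For Gaussian views with one canonical pair, known sufficient projections raise the expected test correlation at every sample size $N\ge\max(p,q)$. Equivariant learning of the projections recovers none of this gain. Breaking equivariance allows a gain that is uniform over all covariance matrices with a given canonical correlation, so CCA is best equivariant without being minimax.

The rule in Theorem 4 is tuned to $\rho$, and we make no claim that its gain is large. It remains open whether one rule dominates CCA for all $\rho$ at once, and whether the monotonicity in Theorem 3 holds with several factors.
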